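\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\DeclareMathOperator{\dist}{dist}

\title{Alignment from Ranks: Separating Nonlinear Distortion from Sampling Density at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two measurements of the same system often differ both in the response of each feature and in how often each state is sampled. Optimal transport can remove the first effect when the second is absent, and density reweighting can remove the second when the first preserves relative volumes. We show that the two effects can be separated when both are present. Suppose that two unpaired datasets are drawn with different densities from an unknown smooth closed manifold of dimension $d\ge2$, and that every feature of the second dataset passes through its own unknown increasing function. Neither the densities nor these functions need be continuous. We prove that the undistorted positions of the $n$ points of the second dataset can be recovered from their ranks, in polynomial time, with root mean square error of order $1/n$, whatever the value of $d$. Under perturbations of size $\sigma$ the error is of order $\sigma+1/n$, and this rate is minimax optimal. The required general position condition holds for almost every rotation of any such manifold in $\R^D$ with $D\ge2d+1$. The proof rests on a global rigidity theorem for featurewise increasing maps and on a sharp finite-sample version of it.
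\end{abstract}

\section{Introduction}

To compare two unpaired datasets, one must decide which observations represent the same underlying state. Two obstacles are common. The measurement may be distorted: in genomics, a change of batch or technology shifts, rescales, or saturates each gene in its own way~\cite{Bolstad,Combat}. The sampling may also be biased, so that a state which is frequent in one dataset is rare in the other. Either effect changes the histogram of a feature, and the histogram does not reveal which one is responsible.

Optimal Transport (OT) and its entropic version (EOT) treat the whole discrepancy as a displacement. Li, Kluger, and Landa~\cite{LKL} showed how misleading this is under sampling bias. They proposed weighting each point by the power $-\theta$ of a density estimate. At $\theta=1$ their plan converges to the EOT plan between the normalized volume measures of the two manifolds, with error $O((\log m/m)^{1/(d+2)})$ when both have dimension $d$ and the smaller sample has size $m$. This limit does not depend on the sampling. It need not describe the true correspondence, however, because a distortion also changes volume. Doubling a single feature already produces a nonvanishing error on every manifold considered here (Section~\ref{sec:examples}).

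We ask whether the true correspondence can be recovered. Write $x=(x^1,\dots,x^D)$ for the features of a point, $x^S$ for those indexed by a set $S$, and $|x|=\max_k|x^k|$. Distances refer to this norm unless stated otherwise. A \emph{warp} is a map
\[
g(x)=\bigl(g_1(x^1),\dots,g_D(x^D)\bigr)
\]
in which every $g_k$ is strictly increasing. Let $\M\subset\R^D$ be an unknown manifold, and draw $p_1,\dots,p_m\sim\mu$ and $z_1,\dots,z_n\sim\nu$ independently from two unknown distributions on $\M$. We observe $\X=\{x_i\}_{i=1}^m$ and $\Y=\{y_j\}_{j=1}^n$, where
\begin{equation}\label{eq:model}
x_i=p_i+\zeta_i,\qquad y_j=g(z_j+\xi_j),\qquad |\zeta_i|,|\xi_j|\le\sigma .
\end{equation}
The warp $g$ is unknown, and the perturbations $\zeta_i,\xi_j$ are arbitrary. The task is to estimate the $z_j$, which places both datasets in the same coordinates.

\paragraph{Our Contribution}
We determine the minimax rate of this problem for connected closed manifolds in general position.

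\textbf{The support determines the distortion.} In dimension $d\ge2$, the identity is the only continuous warp that maps $\M$ into itself (Theorem~\ref{thm:rigid}). No anchor pairs, labels, or matching of frequencies are therefore needed. The statement fails for curves.

\textbf{Ranks locate the points to order $1/n$.} Algorithm~\ref{alg} has root mean square error $O(\sigma+1/n)$ (Theorem~\ref{thm:main}). No estimator has a better rate, even if it knows $\M$ and both datasets are sampled uniformly (Theorem~\ref{thm:lower}). Thus sampling bias has no cost in the rate. For $\sigma=0$, the error is below both the $n^{-1/2}$ fluctuation of empirical quantiles and the $n^{-1/d}$ spacing of the sample. Consequently, almost all cross-dataset nearest neighbor lists are recovered exactly, and the geometry-only EOT plan of the \emph{undistorted} data is recovered entrywise with error $n^{-1+o(1)}$ (Corollary~\ref{cor}).

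\begin{algorithm}[ht]
\caption{Alignment from Ranks}\label{alg}
\textbf{Input:} $\X$, $\Y$, the dimension $d$, the bound $\sigma$, and $\gamma\in(0,1)$ with $m\ge n^\gamma$. Set
\[
s_0=\sigma+\tfrac1n,\quad r=\max\{m^{-1/(2d)},\sqrt\sigma\},\quad \beta=\lceil 2d/\gamma\rceil,\quad N=\lfloor\sqrt{\log n}\rfloor,\quad \rho=N^{-1/(2d)}+\sqrt\sigma .
\]
\begin{enumerate}
\item \textbf{Fit local models to $\X$.} The neighbors of $x_i$ are the points of $\X$ within distance $r$. Choose a set $S$ of $d$ features and $d$ neighbors to maximize $|\det(x_{i_1}^S-x_i^S,\dots,x_{i_d}^S-x_i^S)|$. Fit the remaining features by a polynomial $P_i$ in $x^S$ of degree at most $\beta$, minimizing the largest residual over all neighbors. For $w\in\R^D$ with nearest sample $x_i$, let $\hat T(w)$ be the affine tangent plane to the graph of $P_i$ above $w^S$ if $|w-x_i|\le r$, and above $x_i^S$ otherwise.

\item \textbf{Match reweighted quantiles.} A candidate is a tuple of increasing piecewise linear bijections $\varphi_1,\dots,\varphi_D$ of $[0,1]$, with knots in $N^{-1}\mathbb Z$ and values at the knots in $N^{-2}\mathbb Z$. It defines
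\[
w_j^k=\hat G_k^{-1}\Bigl(\varphi_k\bigl(\tfrac1n\#\{i:y_i^k\le y_j^k\}\bigr)\Bigr),
\]
where $\hat G_k^{-1}$ is the empirical quantile function of feature $k$ in $\X$. Among the candidates with $\max_j\dist(w_j,\X)\le\rho$, select one with the smallest common bi-Lipschitz constant. Set $\eta=\sqrt\rho$.

\item \textbf{Refine.} Replace $w$ by a solution $w'$ of the linear program
\[
\min_{w'}\ \max_j\dist\bigl(w_j',\hat T(w_j)\bigr)\quad\text{s.t.}\quad |w_j'-w_j|\le\eta,\qquad (w_i')^k\le (w_j')^k\ \text{ whenever } y_i^k<y_j^k .
\]
If $\eta\le\sqrt{s_0}$, return $\hat z_j=w_j$. Otherwise halve $\eta$ and repeat this step.
\end{enumerate}
If a step has no solution, return $\hat z_j=x_1$ for all $j$.
\end{algorithm}

\section{Related Work}

\paragraph{Alignment under Distribution Shift}
EOT Eigenmaps~\cite{LKM} accommodate translations, scalings, and nuisance directions when the shared manifold is sampled identically in the two datasets. The reweighting in~\cite{LKL} addresses unequal sampling. In domain adaptation, simultaneous changes in features and class proportions have been studied for location--scale maps~\cite{Zhang} and for transport maps~\cite{Kirchmeyer}. Those results use source labels and explain the sampling bias through the labels. Recent identifiability results for unpaired alignment use an isometry between the representations~\cite{Syrota}, or a sparse Jacobian and an anchor pair~\cite{Shrestha}. In~\eqref{eq:model} the map need not be an isometry, and the density ratio can be any measurable function bounded away from zero and infinity. We know of no earlier consistency result for this model.

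\paragraph{Post-Nonlinear Mixtures}
The closest statistical result is due to Lyu and Fu~\cite{LyuFu}. For data in a \emph{linear} subspace, they identify twice differentiable featurewise distortions up to affine maps. Their finite-sample bound controls the mean squared second derivative of the remaining distortion, with a sampling term of order $n^{-1/4}$. We also use the device of taking a mixed derivative of a functional equation. Our setting has an unknown curved manifold and nonsmooth distortions, and our bounds concern the positions themselves.

\paragraph{Web Geometry and Manifold Estimation}
The level sets of the features form a web on $\M$. Local rigidity of nonsingular webs is classical~\cite{Blaschke}, as is the smoothness of homeomorphisms between them~\cite{Dufour}. Gaining regularity by integration is standard for functional equations~\cite{Jarai}. On a closed manifold the web necessarily has singularities, so we prove the local facts we need directly. Our global argument with sinks and sources is in the spirit of the Ferrand--Obata theorem~\cite{Obata}, and the compactness in Lemma~\ref{lem:korn} has the same origin as in additive modeling~\cite{ACE}. Step~1 of Algorithm~\ref{alg} is a variant of local polynomial manifold estimation~\cite{AL}. The new ingredients are the global rigidity theorem and its finite-sample form, Theorem~\ref{thm:stable}.

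\section{Alignment from Ranks and Theoretical Guarantees}

We start with the reason for choosing warps. The deformations that quadratic OT undoes under matched sampling are gradients of convex functions. If batch effects can be composed and inverted, warps are the widest possible model within that class. The following elementary observation is a converse to a standard example of admissible deformations~\cite{BLL}.

\begin{proposition}\label{prop:group}
Every continuous warp is the gradient of a convex function. Conversely, suppose that a group of $C^1$ diffeomorphisms of $\R^D$ contains the translations and consists of gradients of convex functions. Then, in a suitable orthonormal basis, all its elements are warps.
\end{proposition}

Let $\omega$ be the normalized volume measure of $\M$. We make two assumptions.

\begin{assump}\label{a1}
$\M$ is a smooth, compact, connected submanifold of $\R^D$ without boundary, of dimension $d\ge2$. The densities of $\mu$ and $\nu$ with respect to $\omega$ take values in $[1/\Lambda,\Lambda]$. The sample sizes satisfy $n^\gamma\le m\le n$.
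\end{assump}

A subspace $T\subset\R^D$ \emph{splits} if $T=T_1\oplus T_2$, where $T_1$ and $T_2$ are nonzero and are supported on disjoint sets of features.

\begin{assump}\label{a2}
(i) Each feature has finitely many critical points on $\M$. (ii) No tangent space $T_x\M$ splits.
\end{assump}

\begin{proposition}\label{prop:generic}
Let $\M$ be as in Assumption~\ref{a1}, with $D\ge2d+1$. Then $O\M$ satisfies Assumption~\ref{a2} for almost every orthogonal matrix $O$.
\end{proposition}

Both assumptions are in force from now on. We fix $\tau\ge1$. The positive constants $C,c,n_0,\sigma_0,\eta_*$ depend only on $\M,\Lambda,\gamma,\tau$. All proofs are in Appendix~\ref{app}.

\begin{theorem}[Rigidity]\label{thm:rigid}
If $h$ is a continuous warp with $h(\M)\subset\M$, then $h$ is the identity on $\M$. Consequently, any two warps with $g(\M)=g'(\M)$ agree on $\M$.
\end{theorem}

The next theorem shows that a finite random sample is nearly rigid as well. Its points cannot slide along $\M$ by much more than $1/n$ while keeping their order in every feature.

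\begin{theorem}[Stability]\label{thm:stable}
For $n\ge n_0$, the following holds with probability at least $1-n^{-\tau}$. Let $s\ge1/n$, and let $w_1,\dots,w_n\in\R^D$ satisfy $|w_j-z_j|\le\eta_*$, $\dist(w_j,\M)\le s$, and
\begin{equation}\label{eq:order}
z_i^k+s\le z_j^k\ \Longrightarrow\ w_i^k\le w_j^k\qquad\text{for all }i,j,k .
\end{equation}
Then
\begin{equation}\label{eq:stable}
\Bigl(\frac1n\sum_{j=1}^n|w_j-z_j|^2\Bigr)^{1/2}\le Cs,\qquad
\max_j|w_j-z_j|\le\begin{cases}s\,e^{C\sqrt{\log n}}&\text{always},\\ Cs&\text{if }s\ge n^{-1/2}.\end{cases}
\end{equation}
\end{theorem}

Step~2 of Algorithm~\ref{alg} finds a configuration within the fixed radius $\eta_*$, and Step~3 reduces $s$ to order $\sigma+1/n$. This gives our main result.

\begin{theorem}[Recovery]\label{thm:main}
Let $n\ge n_0$ and $\sigma\le\sigma_0$. With probability at least $1-n^{-\tau}$, simultaneously for all warps and all perturbations in~\eqref{eq:model}, the output of Algorithm~\ref{alg} satisfies
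\[
\Bigl(\frac1n\sum_{j=1}^n|\hat z_j-z_j|^2\Bigr)^{1/2}\le C\Bigl(\sigma+\frac1n\Bigr),\qquad
\max_j|\hat z_j-z_j|\le\Bigl(\sigma+\frac1n\Bigr)e^{C\sqrt{\log n}} .
\]
For fixed $D$ and $\gamma$, the algorithm evaluates polynomially many determinants and $n^{o(1)}$ candidates, and solves $m+O(\log n)$ linear programs of polynomial size.
\end{theorem}

The algorithm does not use $\Lambda$, and it sees $\Y$ only through ranks. Its output is always bounded, so the first estimate also holds in expectation. That estimate cannot be improved.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\M$ be known, $\mu=\nu=\omega$, $n\ge n_0$, and $\sigma\le\sigma_0$. Every estimator satisfies
\[
\sup\ \mathbb E\,\frac1n\sum_{j=1}^n|\hat z_j-z_j|\ge c\Bigl(\sigma+\frac1n\Bigr),
\]
where the supremum is over the perturbations in~\eqref{eq:model} and over smooth warps with $1/2\le g_k'\le3/2$.
\end{theorem}

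Finally, we return to the two criteria used in~\cite{LKL}: recall of the true nearest neighbors and entrywise accuracy of the plan. For a compactly supported probability measure $a$, let $\mathcal W_\varepsilon^{a}(x,y)=u(x)e^{-\|x-y\|_2^2/\varepsilon}v(y)$ be the kernel that integrates to one against $a$ in either variable. Then $\mathcal W^\omega_\varepsilon(x_i,z_j)$ is the population plan of~\cite{LKL} at $\theta=1$ for the undistorted data.

\begin{corollary}\label{cor}
Let $\sigma=0$, and fix an integer $\ell\ge1$ and $\varepsilon>0$.

(a) For each point of either dataset, compute its $\ell$ Euclidean nearest neighbors in the other, using $\hat z_j$ in place of $z_j$. The expected fraction of points whose neighbor set is wrong is at most $n^{-1+1/d+o(1)}$.

(b) There is a probability measure $\hat\omega$, computed from $\X$, such that for $n\ge n_0$, with probability at least $1-2n^{-\tau}$,
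\[
\max_{i,j}\bigl|\mathcal W_\varepsilon^{\hat\omega}(x_i,\hat z_j)-\mathcal W^\omega_\varepsilon(x_i,z_j)\bigr|\le C(\varepsilon)\,\frac{e^{C\sqrt{\log n}}}{n}.
\]
\end{corollary}

\section{Examples and Limitations}\label{sec:examples}

\paragraph{Reweighting alone does not recover the correspondence.}
Let $g$ double the first feature. Its Jacobian on $\M$ is $\mathcal J=(1+3\|\nabla_{\M}x^1\|_2^2)^{1/2}$, which equals one at a maximum of $x^1$ and is not identically one. Let $\pi$ be any coupling of the normalized volumes of $\M$ and $g(\M)$. Under $\pi$, the laws of $x$ and $g^{-1}(y)$ are $\omega$ and $\omega'\propto\mathcal J\omega$. Hence
\[
\int|x-g^{-1}(y)|\,d\pi\ge W_1(\omega,\omega')>0 .
\]
This applies to the population plan at $\theta=1$, uniformly in $\varepsilon$. For $\theta<1$, the same argument applies to $g=\mathrm{id}$ and any $\mu\ne\nu$.

\paragraph{Curves and products need not be rigid.}
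For every $\lambda>0$, the warp of $[-1,1]^2$ given by
\[
(a,b)\longmapsto\Bigl(\frac{a}{\sqrt{a^2+\lambda^2(1-a^2)}},\ \frac{\lambda b}{\sqrt{1-b^2+\lambda^2b^2}}\Bigr)
\]
restricts to a diffeomorphism of the unit circle. Its effect cannot be distinguished from a change of density. The circle satisfies Assumption~\ref{a2}, so the condition $d\ge2$ is needed. The product of two circles in $\R^4$ shows that Assumption~\ref{a2} cannot simply be dropped.

\paragraph{Scope.}
The results are asymptotic for a fixed manifold. Some constants come from compactness and are not explicit. The search in Step~2 is exponential in $D$, and we make no claim about its practical performance. Manifolds with boundary or several components are not covered. For the maximum error, our bounds leave a gap of $n^{o(1)}$.

\appendix
\section{Proofs and Related Background}\label{app}

Constants may change from line to line. We use finitely many high-probability events, each of which can be given failure probability at most $n^{-\tau-1}$.

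\subsection{Proofs of Propositions~\ref{prop:group} and~\ref{prop:generic}}

\begin{proof}[Proof of Proposition~\ref{prop:group}]
A continuous warp is the gradient of $\sum_k\int_0^{x^k}g_k$. For the converse, all Jacobians of elements of the group are symmetric and positive definite. The group contains $x\mapsto g(\tilde g(x)+a)$ for any two of its elements $g,\tilde g$ and any $a$. Therefore $Dg(y)D\tilde g(x)$ is symmetric for all $x,y$. So the Jacobians all commute, and one orthonormal basis makes them all diagonal with positive entries.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
By Sard's theorem, the height function in almost every direction is Morse. This gives (i). For (ii), fix a partition of the features into sets of sizes $e+a$ and $d-e+b$, where $1\le e\le d-1$, $a,b\ge0$, and $a+b=D-d$. The $d$-planes that split along this partition with dimensions $e$ and $d-e$ form a product of Grassmannians, of dimension $ea+(d-e)b$. Its codimension among all $d$-planes is
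\[
(d-e)a+eb\ge D-d>d .
\]
The map $(O,x)\mapsto OT_x\M$ is a submersion. The preimage of this product thus has smaller dimension than the orthogonal group, and projects to a null set of matrices. There are finitely many partitions and values of $e$.
\end{proof}

\subsection{Auxiliary Lemmas for the Proofs of Theorems~\ref{thm:rigid} and~\ref{thm:stable}}

Let $I_k=x^k(\M)$. Call feature $k$ \emph{active} at $p$ if $dx^k\ne0$ on $T_p\M$. By Assumption~\ref{a2}(i), the law of $x^k$ under $\omega$ is absolutely continuous, with support $I_k$. Every interior value of $I_k$ is attained at a point where $k$ is active, since the complement of a finite set in $\M$ is connected and dense.

\begin{lemma}\label{lem:chart}
If $k$ is active at $p$, there is a set $S$ of $d$ features such that $x^S$ is a chart near $p$, and $dx^k,dx^l$ are linearly independent at $p$ for each $l\in S$.
\end{lemma}

\begin{proof}
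Let $A$ be the set of $l$ such that $dx^l\in\R\,dx^k$ at $p$. Suppose that the differentials of the other features do not span $T_p^*\M$. Then some nonzero $v\in T_p\M$ is supported on $A$, and necessarily $v^k\ne0$. The space $\ker dx^k\subset T_p\M$ is supported on the complement of $A$, and is nonzero because $d\ge2$. Thus $T_p\M=\R v\oplus\ker dx^k$ splits, a contradiction.
\end{proof}

Given such $p,k,S$, write $x^k=\Phi(x^S)$ near $p$ and put $a_l=\partial_l\Phi(x^S)$. Some vector in $\ker dx^k$ has a nonzero $l$th entry for every $l\in S$. Taking it as the $u_1$ direction, we obtain a local parametrization $\psi:J\times B\to U\subset\M$ centered at $p$, with $J$ an open interval and $B\subset\R^{d-1}$ an open cube, such that
\[
\psi^k(t,u)=t,\qquad |\partial_{u_1}\psi^l|\ge c\quad(l\in S).
\]
We call this a \emph{box} for feature $k$. We take boxes small enough that these properties hold on a neighborhood of the closure. For $l\in S\cup\{k\}$, the feature $x^l$ is then a submersion near $\overline U$, so
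\begin{equation}\label{eq:thick}
\text{the density of $x^l$ under $\omega$ is at least $c$ on a neighborhood of $x^l(\overline U)$.}
\end{equation}
Fix a smooth probability density $\chi$ with compact support in $B$.

\begin{lemma}[Averaging]\label{lem:avg}
Let $l\in S$, $q\ge0$, $a\in C^q(\overline{J\times B})$, and $f\in L^1(x^l(U))$. The function
\[
t\longmapsto\int_B a(t,u)\,f(\psi^l(t,u))\,\chi(u)\,du
\]
belongs to $C^q(J)$, with norm at most $C_q\|a\|_{C^q}\|f\|_{L^1(x^l(U))}$.
\end{lemma}

\begin{proof}
Substitute $t'=\psi^l(t,u)$ for $u_1$. The integrand becomes $f(t')$ times a function of $(t,t',u_2,\dots,u_{d-1})$. Since $\chi$ has compact support, the extension of this function by zero is $C^q$, with norm at most $C_q\|a\|_{C^q}$. Differentiate under the integral.
\end{proof}

For a box, let $U'$ be the part of $U$ where $t$ lies in the open middle third of $J$. At each $p$, take a box for every active feature. A neighborhood of $p$ lies in all the corresponding sets $U'$, and the differentials of these features span uniformly there. By compactness we obtain a finite family of boxes, fixed from now on, such that for all $v\in\R^D$,
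\begin{align}
\Bigl|v^k-\sum_{l\in S}a_l(x)v^l\Bigr|&\le C\dist(v,T_x\M)&&\text{for each box and each }x\in U,\label{eq:B1}\\
|v|&\le C\max_{\text{boxes with }x\in U'}|v^k|+C\dist(v,T_x\M)&&\text{for each }x\in\M.\label{eq:B2}
\end{align}
In both lines, $k$ denotes the feature of the box.

\subsection{Proof of Theorem~\ref{thm:rigid}}

\begin{proof}
By invariance of domain and connectedness, $h$ is a homeomorphism of $\M$. Hence each $h_k$ is an increasing bijection of $I_k$. Let $p$ be a fixed point of $h$, and let $A$ be the set of features active at $p$.

\emph{Step 1: $h_k$ is $C^2$ near $p^k$ for $k\in A$.} In a small box for $k$ at $p$,
\[
h_k(t)=\Phi\bigl((h_l(\psi^l(t,u)))_{l\in S}\bigr).
\]
Monotone functions are differentiable almost everywhere, with integrable derivative. Fix \emph{any} $t\in J$. Since $\partial_{u_1}\psi^l\ne0$, for almost every $u$ each $h_l$, $l\in S$, is differentiable at $\psi^l(t,u)$. By the chain rule, $h_k$ is differentiable at $t$. Averaging the resulting formula in $u$ gives
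\[
h_k'(t)=\sum_{l\in S}\int_B\partial_l\Phi\bigl(h(\psi)^S\bigr)\,\partial_t\psi^l\;h_l'(\psi^l)\,\chi\,du .
\]
By Lemma~\ref{lem:avg} with $q=0$, every $h_k$ with $k\in A$ is $C^1$ near $p^k$. Since $S\subset A$, we may shrink the boxes and apply the lemma with $q=1$. This proves the claim, and shows that $h$ is a $C^2$ map of $\M$ near $p$.

\emph{Step 2: $Dh(p)$ is scalar.} We have $dx^k\circ Dh(p)=h_k'(p^k)\,dx^k$ for $k\in A$, and the other coordinates vanish on $T_p\M$. So $Dh(p)$ is the restriction of a diagonal matrix to the invariant subspace $T_p\M$. This subspace is the direct sum of its intersections with the eigenspaces, which are supported on disjoint sets of features. It does not split, so $Dh(p)=\lambda\,\mathrm{Id}$ and $h_k'(p^k)=\lambda\ge0$ for all $k\in A$.

\emph{Step 3: if $\lambda=1$, then $h$ is the identity near $p$.} Put $f_k(t)=h_k(t)-t$. For $k\in A$, in the chart of Lemma~\ref{lem:chart},
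\[
f_k(\Phi(x^S))=\sum_{l\in S}c_l(x^S)f_l(x^l),\qquad c_l=\int_0^1\partial_l\Phi\bigl((1-t)x^S+t\,h(x)^S\bigr)\,dt\in C^2 .
\]
Since $dx^k$ is not a multiple of any single $dx^l$ with $l\in S$, there are distinct $i,j\in S$ with $\partial_i\Phi\,\partial_j\Phi\ne0$ at $p$. Apply $\partial_i\partial_j$. The left side becomes $f_k''\,\partial_i\Phi\,\partial_j\Phi+f_k'\,\partial_i\partial_j\Phi$, and no second derivative of any $f_l$ appears on the right. Thus, near $p$,
\[
|f_k''(x^k)|\le C\sum_{l\in A}\bigl(|f_l(x^l)|+|f_l'(x^l)|\bigr).
\]
The function $e(x)=\sum_{k\in A}\bigl(f_k(x^k)^2+f_k'(x^k)^2\bigr)$ therefore satisfies $|\nabla e|\le Ce$ and $e(p)=0$, with $C$ here depending on $h$. By Gronwall's inequality, $e$ vanishes near $p$. As $A$ contains a chart, the claim follows.

\emph{Step 4: the global argument.} Call $p$ a sink if $\lambda<1$ and a source if $\lambda>1$. Both are isolated fixed points. By Step~3, every nonisolated fixed point is interior to the fixed set, so this interior is open and closed. Suppose that $h\ne\mathrm{id}$. Then the fixed set consists of finitely many sinks and sources.

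Each coordinate of an orbit of $h$ is a bounded monotone sequence, so every orbit converges to a fixed point. An orbit that converges to a source is eventually equal to it, and is then constant by injectivity. The basins of the sinks are therefore disjoint open sets that partition $\M\setminus\{\text{sources}\}$. This set is connected because $d\ge2$, so there is exactly one sink. The same reasoning for $h^{-1}$ shows that $h$ has at most one source.

For each $k$, the sets $\{x^k=\min I_k\}$ and $\{x^k=\max I_k\}$ are disjoint, compact, and invariant. Each contains a fixed point, so one of them contains the sink. Hence all the $dx^k$ vanish at the sink, which is impossible for a submanifold of $\R^D$. We conclude that $h=\mathrm{id}$.

Finally, if $g(\M)=g'(\M)$, then $(g'_k)^{-1}\circ g_k$ is an increasing bijection of $I_k$ and hence continuous. The first assertion applies to $(g')^{-1}\circ g$.
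\end{proof}

\subsection{Auxiliary Lemmas for the Proof of Theorem~\ref{thm:stable}}

The first lemma is a linear, quantitative form of rigidity.

\begin{lemma}\label{lem:korn}
Every $V\in L^1(\omega;\R^D)$ of the form $V(x)=(f_1(x^1),\dots,f_D(x^D))$ satisfies
\[
\int|V|\,d\omega\le C\int\dist(V(x),T_x\M)\,d\omega(x).
\]
\end{lemma}

\begin{proof}
Suppose not. Take fields $V_i$ of this form with $\|V_i\|_{L^1}=1$ whose right-hand integrals tend to zero. In each fixed box, average~\eqref{eq:B1} against $\chi$. By Lemma~\ref{lem:avg} and~\eqref{eq:thick}, the $k$th component of $V_i$, as a function on $J$, is the sum of a sequence bounded in $C^1(J)$ and a sequence tending to zero in $L^1(J)$. Along a subsequence it converges in $L^1(J)$, for every box. Applying~\eqref{eq:B2} to differences shows that this subsequence converges in $L^1(\omega)$. The limit $V=(f_k(x^k))_k$ has the same form, has norm one, and is tangent to $\M$ almost everywhere.

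In any box, $f_k(x^k)=\sum_{l\in S}a_lf_l(x^l)$ almost everywhere. Averaging again, we see that $f_k$ is smooth on the interior of $I_k$ after modification on a null set. A tangent field is determined by its components in a chart, so $V$ has a smooth version. By continuity, $V^k=f_k(x^k)$ wherever $x^k$ is interior to $I_k$.

Next, $V$ vanishes at each global extremum $p$ of $x^k$. Otherwise, because $p$ is isolated among the extrema, the trajectory through $p$ would cross some interior level $t$ towards $p^k$ with nonzero speed, and would afterwards return to that level from the side of $p^k$. This is incompatible with $\dot x^k=f_k(t)$ holding at both times.

The flow of $V$ thus fixes these extrema. Elsewhere, $x^k$ evolves by the smooth scalar equation $\dot x^k=f_k(x^k)$, whose flow maps are increasing bijections of the interior of $I_k$. Every flow map of $V$ is therefore a continuous warp preserving $\M$. Theorem~\ref{thm:rigid} gives $V=0$, a contradiction.
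\end{proof}

For a dyadic number $b$, a \emph{cell} is an interval $[qb,(q+1)b)$ with $q\in\mathbb Z$. We consider only cells within distance one of $\bigcup_kI_k$. A cell $Q$ is \emph{thick} for feature $l$ if $\nu(x^l\in Q)\ge c_1b$. By~\eqref{eq:thick}, we can fix small $c_1,b_0>0$ such that for $b\le b_0$, for each fixed box, and for $l\in S\cup\{k\}$, every cell within $3b$ of $x^l(U)$ is thick for $l$.

Write $v_j=w_j-z_j$. For $s\ge1/n$, call $w$ \emph{$s$-admissible} if it satisfies~\eqref{eq:order} and
\[
|v_j|\le b_0,\qquad \dist(v_j,T_{z_j}\M)\le s\qquad\text{for all }j.
\]
Let $F(b)=\frac1n\#\{j:|v_j|\ge b\}$. A displaced point pushes its neighbors in one feature, and these must move in other features in order to stay near $\M$. The next lemma uses this to rule out large displacements that are concentrated on few points.

\begin{lemma}\label{lem:tail}
There are constants $C_0,K,\delta_0>0$ and a power of two $L\ge2$ such that the following holds with probability at least $1-n^{-\tau-1}$. For every $s\ge1/n$, every $s$-admissible $w$, and every dyadic $b\ge Ks$ with $F(b)\le\delta_0$,
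\begin{equation}\label{eq:tail}
F(Lb)\le C_0\Bigl(\frac{F(b)}{\sqrt{nb}}+e^{-\sqrt{nb}/2}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We take $K\ge1$. We may assume $b\le b_0$, since otherwise $F(Lb)=0$.

\emph{Step 1: the sampling event.} Let $\nu_n$ be the empirical measure of the $z_j$. For dyadic $b\in[1/n,b_0]$ and $\delta\in b\mathbb Z\cap[0,C]$, consider the sets
\[
E=U\cap\{x^k\in A\}\cap\{x^l\in A'\},
\]
where $U$ is $\M$ or a fixed box, $k,l$ are any features, and $A,A'$ are unions of at most $7\delta/b$ cells. We claim that, with the stated probability, all of them satisfy
\begin{equation}\label{eq:sampling}
\tfrac12\nu(E)-H\le\nu_n(E)\le2\nu(E)+H,\qquad H=C\Bigl(\frac{\delta}{\sqrt{nb}}+e^{-\sqrt{nb}/2}\Bigr).
\end{equation}
The case $\delta=0$ is trivial. For $\delta\ge b$, there are at most $\exp\{C(\delta/b)\log(C_2/\delta)\}$ such sets, where $C_2$ is a large constant. There are $O(n)$ pairs $(b,\delta)$. By Bernstein's inequality, each set fails~\eqref{eq:sampling} with probability at most $2e^{-cnH}$. It therefore suffices to check that
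\[
\frac{\delta\log(C_2/\delta)}{nb}+\frac{\log n}{n}\le C\Bigl(\frac{\delta}{\sqrt{nb}}+e^{-\sqrt{nb}/2}\Bigr).
\]
The first term is at most $\delta/\sqrt{nb}$ if $\delta\ge C_2e^{-\sqrt{nb}}$, and at most $C\sqrt\delta\le Ce^{-\sqrt{nb}/2}$ otherwise. The second is at most $b/\sqrt{nb}\le\delta/\sqrt{nb}$ if $\sqrt{nb}\ge\log n$, and at most $n^{-1/2}\le e^{-\sqrt{nb}/2}$ otherwise.

\emph{Step 2: displacements propagate.} For $a\ge0$, the order condition gives the following rule.
\begin{quote}
(P) If $|v_j^l|\ge a+3b$, there is a cell $Q\subset[z_j^l-3b,z_j^l+3b]$ such that $|v_i^l|\ge a$ whenever $z_i^l\in Q$.
\end{quote}
Indeed, if $v_j^l>0$, take $Q\subset[z_j^l+b,z_j^l+3b]$. Since $b\ge s$, we have $w_i^l\ge w_j^l$ and hence $v_i^l\ge v_j^l-3b$. The other sign is symmetric.

Call a cell \emph{marked} for $l$ if it is thick for $l$ and every sample with $z_i^l$ in it has $|v_i^l|\ge b$. Let $\delta$ be $b$ times the number of marked cells, summed over all features. For some feature, the marked cells have total $\nu$-mass at least $c_1\delta/D$. By~\eqref{eq:sampling}, $F(b)\ge c\delta-H$. For large $K$ this yields
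\begin{equation}\label{eq:delta}
\delta\le C\bigl(F(b)+e^{-\sqrt{nb}/2}\bigr).
\end{equation}
In particular, $\delta$ is as small as we wish once $\delta_0$ is small and $K$ is large.

\emph{Step 3: few cells have much larger displacements.} Fix a box and a large constant $L_1$. Let $A$ be the union of the cells $Q\subset J$ such that $|v_i^k|\ge L_1b$ whenever $z_i^k\in Q$. These cells are marked, so the length $\delta'$ of $A$ is at most $\delta$. The set $E=\psi(A\times B)$ has $\nu(E)\ge c\delta'$.

By~\eqref{eq:B1}, each sample $z_i\in E$ has $|v_i^l|\ge4b$ for some $l\in S$. By (P), $z_i^l$ then belongs to the set $A_l$ obtained by enlarging every marked cell for $l$ by three cells on each side. This set has length at most $7\delta$. Since $|\partial_{u_1}\psi^l|\ge c$, Fubini's theorem gives $\nu(E\cap\{x^l\in A_l\})\le C\delta'\delta$. Now~\eqref{eq:sampling} implies
\[
c\delta'-H\le\nu_n(E)\le\sum_{l\in S}\nu_n\bigl(E\cap\{x^l\in A_l\}\bigr)\le C\delta'\delta+CH .
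\]
As $\delta$ is small, $\delta'\le CH$.

\emph{Step 4.} Take $L$ large. By~\eqref{eq:B2}, every sample with $|v_j|\ge Lb$ lies in the middle part $U'$ of a box for which $|v_j^k|\ge(L_1+3)b$. By (P), and because $b_0$ is small, $z_j^k$ is within three cells of the set $A$ of that box. The corresponding part of $U$ has $\nu$-mass at most $C\delta'\le CH$. Applying~\eqref{eq:sampling} and summing over the boxes gives $F(Lb)\le CH$. Together with~\eqref{eq:delta}, this proves~\eqref{eq:tail}.
\end{proof}

\begin{lemma}\label{lem:linear}
For $n\ge n_0$, with probability at least $1-2n^{-\tau-1}$, every $s$-admissible $w$ satisfies~\eqref{eq:stable}, for every $s\ge1/n$. In particular,
\begin{equation}\label{eq:34}
\max_j|v_j|\le Cs^{3/4}.
\end{equation}
\end{lemma}

\begin{proof}
Let $b_*$ be the smallest dyadic $b\ge Ks$ with $F(b)\le\delta_0$. After increasing $K$, induction in~\eqref{eq:tail} gives $F(L^ib_*)\le\delta_0L^{-3i}$ for all $i\ge0$. Summing over $i$,
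\begin{equation}\label{eq:moment}
\frac1n\sum_j|v_j|^2\le C_1b_*^2 .
\end{equation}

\emph{Step 1: $b_*\le K's$ for a constant $K'$.} We will choose a large $R$, then a small $\kappa$, then a large $K'\ge\max\{2K,\kappa^{-2}\}$. Suppose that $b_*>K's$. By minimality, $F(b_*/2)>\delta_0$, which also forces $b_*\le2b_0$. Put $b=\kappa^2b_*\ge s$.

Let $-C_3$ be a fixed lower bound for all $w_i^k$, and define the nondecreasing functions
\[
\bar h_k(t)=\max\bigl(\{w_i^k:z_i^k\le t\}\cup\{-C_3\}\bigr),\qquad h_k(t)=b\bigl\lfloor\bar h_k(b\lfloor t/b\rfloor)/b\bigr\rfloor .
\]
By~\eqref{eq:order}, $h_k(z_j^k-b)\le w_j^k\le h_k(z_j^k+b)+b$. Hence
\[
|w_j^k-h_k(z_j^k)|\le\Delta_k(z_j^k),\qquad\text{where }\Delta_k(t)=h_k(t+b)-h_k(t-b)+b .
\]
Since $h_k$ is bounded and monotone, $\int_{I_k}\Delta_k\le Cb$. So $\{t\in I_k:\Delta_k(t)>\kappa b_*\}$ has length at most $C\kappa$. The laws of the features are absolutely continuous, and therefore the set
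\[
E=\{x\in\M:\max_k\Delta_k(x^k)>\kappa b_*\}
\]
satisfies $\nu(E)\le\phi(\kappa)$, where $\phi$ depends only on $\M,\Lambda$ and $\phi(\kappa)\to0$ as $\kappa\to0$.

Let $f_k(t)$ be $h_k(t)-t$ truncated to $[-Rb_*,Rb_*]$, and let $V=(f_k(x^k))_k$. For a given $b_*$, each $h_k$ is a monotone path in a grid of side $C/b$, so there are at most $e^{C/b}$ possible pairs $(V,E)$. There are $O(\log n)$ possible values of $b_*$, and $nb\ge\kappa^2K'$. The three functions
\[
\mathbf 1_E,\qquad \frac{|V|}{Rb_*},\qquad\frac{\dist(V,T_x\M)}{Rb_*}
\]
take values in $[0,1]$. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-\tau-1}$ their sample means are, for all of these possibilities, within
\[
e_0=C\sqrt{\frac1{\kappa^2K'}+\frac{\log n}{n}}
\]
of their $\nu$-means.

If $z_j\notin E$ and $|v_j|\le Rb_*$, then $|V(z_j)-v_j|\le\kappa b_*$. By~\eqref{eq:moment}, the remaining indices form a fraction at most $e_1=C_1R^{-2}+\phi(\kappa)+e_0$. Consequently,
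\begin{align*}
\frac1{b_*}\int|V|\,d\nu&\ge(\delta_0-e_1)(\tfrac12-\kappa)-Re_0,\\
\frac1{b_*}\int\dist(V,T_x\M)\,d\nu&\le\frac1{K'}+\kappa+Re_1+Re_0 .
\end{align*}
Choosing $R,\kappa,K',n_0$ in this order, we make the first bound at least $\delta_0/4$ and the second arbitrarily small. Since $\nu$ and $\omega$ are comparable, this contradicts Lemma~\ref{lem:korn}. Thus $b_*\le K's$, and~\eqref{eq:moment} gives the first estimate in~\eqref{eq:stable}.

\emph{Step 2: the maximum.} Let $b\ge b_*$ be dyadic with $nb\ge e^{\sqrt{\log n}}$. For large $n$, iterating~\eqref{eq:tail} gives
\[
F(L^ib)\le(nb)^{-i/4}+2C_0e^{-\sqrt{nb}/2}.
\]
At $i=\lceil8\log n/\log(nb)\rceil$ the right side is less than $1/n$, so $\max_j|v_j|\le L^ib$. Taking $b\asymp b_*e^{\sqrt{\log n}}$ gives the general bound in~\eqref{eq:stable}. If $s\ge n^{-1/2}$, take $b=b_*$, for which $i\le16$. These two bounds imply~\eqref{eq:34} for $s\le1$, and it is trivial for $s>1$.
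\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

\begin{proof}
We may assume $s\le1$ and $\eta_*\le b_0$. Let $\eta=\max_j|v_j|$. A nearest point of $\M$ to $w_j$ is within $2\eta$ of $z_j$, hence within $C\eta^2$ of $z_j+T_{z_j}\M$. So $w$ is $s'$-admissible with $s'=s+C\eta^2$. By~\eqref{eq:34}, $\eta\le Cs^{3/4}+C\eta^{3/2}$. If $\eta_*$ is small, this gives $\eta\le Cs^{3/4}$ and hence $s'\le Cs$. Apply Lemma~\ref{lem:linear} with $s'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We work on the event of Lemma~\ref{lem:linear}, and require two further properties. First, each of $\{p_i\}$ and $\{z_j\}$ is $m^{-3/(4d)}$-dense in $\M$. Second, the empirical distribution functions of their features are uniformly within $m^{-1/4}$ of the true ones. By a covering argument and the Dvoretzky--Kiefer--Wolfowitz inequality, these fail with probability smaller than any power of $1/n$. None of the events involves $g$ or the perturbations.

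\emph{Step 1: the local models.} We claim that if $z\in\M$, $\sqrt{s_0}/2\le\eta\le1$, $|w-z|\le\eta$, and $|w'-z|\le2\eta$, then
\begin{equation}\label{eq:plane}
\bigl|\dist(w',\hat T(w))-\dist(w'-z,T_z\M)\bigr|\le C\eta^2 .
\end{equation}
Note that $\sigma\le r^2$, that $r^\beta\le s_0\le2r^2$, and that the $p_i$ are $r^{3/2}$-dense.

The differences between $x_i$ and its neighbors lie within $Cr^2$ of $T_{p_i}\M$. A determinant in Step~1 of the algorithm is therefore at most $Cr^d(\mathcal J_S+r)$, where $\mathcal J_S$ is the absolute Jacobian of $x^S$ on $T_{p_i}\M$. By denseness and the Cauchy--Binet formula, the largest determinant is at least $cr^d$. Hence the chosen $S$ has $\mathcal J_S\ge c$. In a neighborhood of $p_i$ of fixed size, $\M$ is then the graph of a function $\Phi_i$ of $x^S$, with derivatives up to order $\beta+1$ bounded uniformly in $i$.

The Taylor polynomial of $\Phi_i$ at $x_i^S$ has residuals at most $Cs_0$, so $P_i$ does too. The projected neighbors are $Cr^{3/2}$-dense in a cube of radius $cr$ about $x_i^S$. Apply Markov's polynomial inequality, and the equivalence of norms on polynomials of degree at most $\beta$, to the difference of the two polynomials. On the cube of radius $r$ we obtain
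\[
|P_i-\Phi_i|\le Cs_0,\qquad |DP_i-D\Phi_i|\le Cs_0/r\le C\sqrt{s_0}.
\]

Now let $x_i$ be nearest to $w$, and let $q$ be the point of the graph of $\Phi_i$ above the base point used for $\hat T(w)$. If $\eta\ge r/2$, then $x_i$ and $q$ are within $C\eta$ of $w$. If $\eta<r/2$, then $|w-x_i|\le r$, the point $z$ lies on this graph, and $q^S=w^S$. In both cases $|q-z|\le C\eta$. The plane $\hat T(w)$ passes within $Cs_0$ of $q$ and makes an angle at most $C\sqrt{s_0}$ with $T_q\M$. In turn, $q$ is within $C\eta^2$ of $z+T_z\M$, and $T_q\M$ makes an angle at most $C\eta$ with $T_z\M$. This proves~\eqref{eq:plane}.

\emph{Step 2: the initial configuration.} Fix a feature $k$, and let $G_\mu,G_\nu,G_\omega$ be its distribution functions under the three measures. They are homeomorphisms of $I_k$ onto $[0,1]$, and both $G_\mu\circ G_\omega^{-1}$ and $G_\nu\circ G_\omega^{-1}$ are $\Lambda$-bi-Lipschitz. The preimage in $\M$ of a subinterval of $I_k$ of length $t$ contains a ball of radius $t/2$, so $G_\mu^{-1}$ is H\"older continuous with exponent $1/d$.

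For a candidate with bi-Lipschitz constant at most $2\Lambda^2$, put $h_k=G_\mu^{-1}\circ\varphi_k\circ G_\nu$. The normalized rank of $y_j^k$ is within $m^{-1/4}$ of $G_\nu(t)$ for some $t\in I_k$ with $|t-z_j^k|\le2\sigma$. Also, $|\hat G_k^{-1}-G_\mu^{-1}|\le\sigma+Cm^{-1/(4d)}$. For this $t$ we therefore have
\begin{equation}\label{eq:cand}
|w_j^k-h_k(t)|\le\sigma+Cm^{-1/(4d)} .
\end{equation}
Rounding $G_\mu\circ G_\nu^{-1}$ at the knots changes its chord slopes by at most $1/N$. For large $n$ this gives a candidate with constant at most $2\Lambda^2$ and $|h_k-\mathrm{id}|\le CN^{-1/d}$. By~\eqref{eq:cand}, it satisfies $\dist(w_j,\X)\le4\sigma+CN^{-1/d}\le\rho$. The selected candidate thus has constant at most $2\Lambda^2$ as well.

Its map $h$ belongs to the family $\mathcal H$ of warps for which each $G_\omega\circ h_k\circ G_\omega^{-1}$ is a $2\Lambda^4$-bi-Lipschitz bijection of $[0,1]$. This family depends only on $\M,\Lambda$, and is equicontinuous and compact in the uniform norm. The functional $h\mapsto\max_{z\in\M}\dist(h(z),\M)$ is continuous on $\mathcal H$, and by Theorem~\ref{thm:rigid} it vanishes only at the identity. By~\eqref{eq:cand}, the selection rule, and the denseness of the $z_j$, its value at the selected $h$ tends to zero uniformly as $n\to\infty$ and $\sigma\to0$. Hence $\max_j|w_j-z_j|\le\eta_*$ for $n\ge n_0$ and $\sigma\le\sigma_0$.

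Since $w$ respects the order of $\Y$, it satisfies~\eqref{eq:order} for every $s>2\sigma$. Theorem~\ref{thm:stable} with $s=3\rho\ge n^{-1/2}$ now gives $\max_j|w_j-z_j|\le C\rho\le\sqrt\rho/2$.

\emph{Step 3: refinement.} We show by induction that each round begins with $\max_j|w_j-z_j|\le\eta/2$. Step~2 proves this for the first round. Every round has $\sqrt{s_0}/2\le\eta\le\sqrt\rho$, so $\sigma\le\eta/2$ and the configuration $(z_j+\xi_j)_j$ is feasible. By~\eqref{eq:plane}, its objective value is at most $C\eta^2$.

A minimizer $w'$ has $|w_j'-z_j|\le2\eta\le b_0$. By~\eqref{eq:plane} and the order constraints, it is $s$-admissible with $s=C\eta^2$. By~\eqref{eq:34}, its error is at most $C\eta^{3/2}\le\eta/4$, which completes the induction. In the last round $s\le Cs_0$, and Lemma~\ref{lem:linear} gives both error bounds.

There are at most $(N^2+1)^{ND}=n^{o(1)}$ candidates and $O(\log n)$ rounds. Each of the $m$ polynomial fits is a linear program, preceded by $O(m^d)$ determinants.
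\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
It suffices to prove the lower bounds $c/n$ and $c\sigma$ separately.

\emph{The term $1/n$.} Use zero perturbations and put $b=1/n$. Let $\phi$ be a smooth function supported in $(0,1)$, with $|\phi'|\le1/2$ and $\phi=1/16$ on $[1/4,3/4]$. Draw the warp
\[
g_k(t)=t+b\sum_{q\in\mathbb Z}\vartheta_{k,q}\,\phi\Bigl(\frac{t-o_k}{b}-q\Bigr),
\]
where the offsets $o_k$ are uniform on $[0,b]$, the coefficients $\vartheta_{k,q}$ are uniform on $[-1,1]$, and all are independent. We bound the Bayes error for $z_1$; the other indices are treated identically.

Reveal $\X$, the offsets, the points $z_2,\dots,z_n$, and the coefficients of all the shifted cells occupied by these points. This determines all the data except $y_1$. Let $\Omega$ be the set of $z\in\M$ each of whose coordinates lies in the middle half of an unrevealed cell, and define $\Omega'\subset\Omega$ using middle quarters. Given $z_1=z\in\Omega$, the observation $y_1$ is uniform on the cube $z+[-b/16,b/16]^D$.

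Let $\mathcal L(z)$ be the expected error given the revealed information and $z_1=z$. If $z\in\Omega'$, $z'\in\M$, and $|z-z'|\le b/16$, then $z'\in\Omega$ and the two cubes overlap in a fraction at least $2^{-D}$. Hence
\[
\mathcal L(z)+\mathcal L(z')\ge2^{-D}|z-z'| .
\]
Integrating over such pairs gives $Cb^d\int\mathcal L\,d\omega\ge cb^{d+1}\omega(\Omega')$.

For almost every $z$, each $z^k$ is a regular value of $x^k$, so the density of $x^k$ is bounded near $z^k$. For such $z$ and large $n$, we have $\mathbb P(z\in\Omega')\ge4^{-D}(1-C(z)/n)^{n}$. By Fatou's lemma, $\liminf_n\mathbb E\,\omega(\Omega')>0$. The Bayes error is thus at least $c/n$.

\emph{The term $\sigma$.} Since $d\ge2$, there is a nonzero smooth divergence-free field on $\M$ with norm at most one. Its flow $\Theta_t$ preserves $\omega$. Take $g=\mathrm{id}$. The observation $y_j=z_j$ arises both from $z_j$ with no perturbation, and from $\Theta_\sigma(z_j)$ with the perturbation $z_j-\Theta_\sigma(z_j)$. The sum of the two risks is at least $\int|\Theta_\sigma(z)-z|\,d\omega\ge c\sigma$.
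\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Let $\eta=e^{C\sqrt{\log n}}/n$ be the bound of Theorem~\ref{thm:main} on the largest error, enlarged to hold in the Euclidean norm.

(a) Fix a point of one undistorted dataset. Let $n'\in\{m,n\}$ be the size of the other, and let $R_1\le R_2\le\cdots$ be the distances to its points. On the event of Theorem~\ref{thm:main}, the neighbor set is correct unless $R_{\ell+1}-R_\ell\le2\eta$. Except with probability $1/n$, we have $R_\ell\le R:=(C(\ell)\log n/n')^{1/d}$. For large $n$, a shell of radius at most $R$ and width $2\eta$ has mass at most $C\eta R^{d-1}$. Given $R_\ell$, the more distant points are independent draws conditioned to lie outside the ball. The probability that one falls in the shell is at most $Cn'\eta R^{d-1}\le n^{-1+1/d+o(1)}$.

(b) For every integer $q\ge2$, Divol~\cite[Theorem~3.7]{Divol} constructs an estimator of the normalized volume measure of a compact $C^q$ manifold satisfying $\mathbb E\,W_2(\hat\omega,\omega)\le C_q(\log m/m)^{q/d}$. It requires only that the sampling density be bounded above and below. Taking $q$ large and using Markov's inequality, we have $W_2(\hat\omega,\omega)\le1/n$ with probability at least $1-n^{-\tau}$. Project $\hat\omega$ onto the bounding box of $\X$ enlarged by one. On the event of Theorem~\ref{thm:main} this box contains $\M$, so the projection does not increase the distance.

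By~\cite[Theorem~1.1 and Proposition~2.2]{CCL}, for a $C^2$ cost on a compact convex set, the Schr\"odinger potentials, modulo their additive constant, are bounded and Lipschitz as maps from $W_2$ into $C^1$. Apply this to the cost $\|x-y\|_2^2/\varepsilon$ on a fixed large cube. It gives
\[
\bigl|\mathcal W_\varepsilon^{\hat\omega}(x_i,\hat z_j)-\mathcal W_\varepsilon^\omega(x_i,z_j)\bigr|\le C(\varepsilon)\bigl(W_2(\hat\omega,\omega)+|\hat z_j-z_j|\bigr)\le C(\varepsilon)\eta .\qedhere
\]
\end{proof}

\end{document}
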